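# LOWER BOUNDS FOR THE VARIANCE OF THE NONPARAMETRIC PART IN PARTIAL LINEAR HETEROSCEDASTIC REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study arbitrary estimators of $g$ in the model $Y_i=X_i^T\beta+g(T_i)+\varepsilon_i$, with a regular fixed design and normal errors whose variances lie between two positive constants. We ask when small $L^2$ bias at one function forces a large integrated variance $V_n(g)$ at that same function. For a regularly decreasing rate $r_n$, every estimator with bias $O(r_n)$ on the Lipschitz ball satisfies $nV_n(g)\to\infty$ at some fixed $g$ if and only if $\sum r_n^4\log n<\infty$. At the rate $(\log n/n)^{1/4}$, and at no faster one, a single estimator has variance below any given power of $n$, for every $g$ in the ball and all $n$ outside a set of density zero. For Hölder smoothness $s\ge1$ we also determine, up to constants in the exponent, how large the set of functions escaping the bias–variance trade-off can be. This covers biases from the minimax order to beyond the critical order $(\log n/n)^{s/(2s+2)}$.

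**Key Words and Phrases:** Bias–variance trade-off, Cramér–Rao inequality, heteroscedasticity, partial linear model, rates of convergence, superefficiency.

## 1 INTRODUCTION

The partial linear model

$$Y_i=X_i^T\beta+g(T_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

leaves the effect of one regressor unspecified; see Engle et al. (1986) and Speckman (1988). Liang, Härdle and Werwatz (1997) studied linear smoothers for $g$ under heteroscedasticity. For a fixed Lipschitz $g$ they obtained the rate $n^{-1/3}\log n$, and they showed that $n$ times the variance tends to infinity. We ask how far the last conclusion can be improved by using other estimators, and how much accuracy this costs.

Worst-case answers are known. Low (1995) found the trade-off between bias and variance for linear functionals in white noise. Derumigny and Schmidt-Hieber (2023) proved a pointwise variance bound at every interior function when the maximal bias is of minimax order. They also showed that, on a Sobolev ball of smoothness $s$, maximal $L^2$ bias $r$ forces maximal integrated variance of order at least $1/(nr^{1/s})$. The function with large integrated variance may change with $n$, so this bound does not describe any fixed $g$. Brown, Low and Zhao (1997) showed, for risks, that fixed-function and worst-case asymptotics can differ.

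We obtain the following results for a regular design and normal errors (Assumptions 1 and 2).

* Let $s\ge1$, and let $r$ be at least a large multiple of the minimax rate. If $r\ll(\log n/n)^{s/(2s+2)}$, then under a suitable prior most functions with bias at most $r$ have variance of order at least $1/(nr^{1/s})$, in the sense that the exceptions have vanishing mass. If $r\gg(\log n/n)^{s/(2s+2)}$, then under any prior most functions can have bias at most $r$ and variance below any given power of $n$. Theorem 1 gives the size of the exceptional set.
* For Lipschitz functions and regularly decreasing $r_n$, bias $O(r_n)$ forces $nV_n(g)\to\infty$ at some fixed $g$ exactly when $\sum r_n^4\log n<\infty$ (Theorem 2). It forces this along a set of positive upper density exactly when $\liminf nr_n^4/\log n=0$ (Theorem 3).

The lower bounds use the bias only at the function where the variance is evaluated.

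Our constructions borrow from work on replicable algorithms. Randomized rounding is used by Impagliazzo et al. (2022), and correlated sampling by Bun et al. (2023). Hopkins et al. (2024) relate replicable mean estimation to isoperimetry, and the dependence on dimension in that work suggests the exponent $s/(2s+2)$. Their lower bounds concern the probability that two runs agree exactly. Hopkins, Impagliazzo and Ye (2025) treat approximate agreement in classification. Here we bound the variance itself, at its full Cramér–Rao order. We also use the penalties of Barron and Cover (1991), Gumbel perturbations as in Papandreou and Yuille (2011), and a prior acting at all scales, as Antos, Györfi and Kohler (2000) do for risks.

Section 2 gives the assumptions and estimators. Section 3 treats a given sample size, and Section 4 a fixed function. Examples follow in Section 5, and the lemmas are proved in the Appendix.

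## 2 THE ESTIMATORS

The points $(X_i,T_i)\in\mathbb R^p\times[0,1]$ are nonrandom and may depend on $n$. We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line, and $n$ is always large. For an estimator $\hat g_n$ with values in $L^2$, put

$$B_n(g)=\|E\hat g_n-g\|,\qquad V_n(g)=E\|\hat g_n-E\hat g_n\|^2,$$

with value $\infty$ when the required moment does not exist.

For $s\ge1$ let $s_0$ be the largest integer strictly below $s$. The class $\mathcal G_s$ consists of the functions whose derivatives of orders $0,\dots,s_0$ are bounded by 1 and which satisfy $|g^{(s_0)}(t)-g^{(s_0)}(t')|\le|t-t'|^{s-s_0}$. It is contained in the Lipschitz ball $\mathcal G_1$. For $0<\delta\le1$ it has a $\delta$-net in $L^2$ with at most $\exp(C\delta^{-1/s})$ elements (Kolmogorov and Tikhomirov, 1959).

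Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal bins. Let $\omega_{ni}(t)$ be the weights that average over the observations in the bin of $t$. Put $\tilde X_i=X_i-\sum_j\omega_{nj}(T_i)X_j$, and define $\tilde Y_i$ likewise. With these weights the estimator of Liang, Härdle and Werwatz is

$$\beta_{LS}=(\tilde X^T\tilde X)^{-1}\tilde X^T\tilde Y,\qquad g_n^*(t)=\sum_i\omega_{ni}(t)(Y_i-X_i^T\beta_{LS}).$$

**Assumption 1.** Each bin contains between $c\sqrt n$ and $C\sqrt n$ of the $T_i$. Moreover $\sum|X_i|^2\le Cn$, and the smallest eigenvalue of $\tilde X^T\tilde X$ is at least $cn$.

**Assumption 2.** The $\varepsilon_i$ are independent $N(0,\sigma_i^2)$ with $c\le\sigma_i\le C$.

**Remark 1.** Suppose the $T_i$ are i.i.d. with a density bounded away from 0 and $\infty$. Suppose $X_i$ is a continuous function of $T_i$ plus independent, bounded, centred i.i.d. noise with nonsingular covariance. Then Assumption 1 holds almost surely, by Chernoff bounds and the strong law. Our lower bounds allow the estimator to know $\beta$ and the $\sigma_i$. Our constructions use neither.

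The maps $y\mapsto\sum\omega_{ni}y_i\in L^2$ and $(\tilde X^T\tilde X)^{-1}\tilde X^T$ have operator norms at most $Cn^{-1/2}$, and $X$ has norm at most $C\sqrt n$. For $g\in\mathcal G_1$, the vector $(g(T_i))$ centred within bins has length at most 1. Hence $\|Eg_n^*-g\|\le Cn^{-1/2}$, and $g_n^*-Eg_n^*$ is the image of $\varepsilon$ under a linear map of norm at most $Cn^{-1/2}$. Therefore, if $\|f-g\|\le2n^{-1/2}$ and $\|e\|=1$,

$$P\{\langle g_n^*-f,e\rangle\ge y\}\le2\exp(-c_1ny^2),\qquad y>0.\tag{2}$$

Project $g_n^*$ on the piecewise polynomials of degree $s_0$ over $k$ equal intervals. On $\mathcal G_s$ the resulting linear estimator satisfies

$$B_n\le C(k^{-s}+n^{-1/2}),\qquad V_n\le Ck/n.\tag{3}$$

Call it $\bar g_n$ when $k=\lceil n^{1/(2s+1)}\rceil$, and put $\delta_n=n^{-s/(2s+1)}$. Gaussian concentration gives, for some $C_0\ge1$,

$$E\|\bar g_n-g\|^4\le C\delta_n^4,\qquad P\{\|\bar g_n-g\|>C_0\delta_n/2\}\le\exp(-n\delta_n^2).\tag{4}$$

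We now define a nonlinear estimator. Take $r\in[C_0\delta_n,1]$, $\kappa>0$, a finite set $\mathcal H\subset L^2$, penalties $\ell(h)$ with $\sum_he^{-\ell(h)/2}\le1$, and real numbers $G=(G_h)_{h\in\mathcal H}$. Set

$$\hat h=\arg\min_{h\in\mathcal H}\Big\{\frac{\|g_n^*-h\|^2}{\kappa}+\ell(h)-G_h\Big\},\qquad
\hat g_n=\begin{cases}\hat h&\text{if }\|\hat h-\bar g_n\|\le r,\\ \bar g_n&\text{otherwise.}\end{cases}\tag{5}$$

Since $\|\hat g_n-g\|\le r+\|\bar g_n-g\|$, every choice of $\kappa,\mathcal H,\ell,G$ gives

$$\sup_{g\in\mathcal G_s}E\|\hat g_n-g\|^4\le Cr^4.\tag{6}$$

We write $K(g)=\min_h\{\|g-h\|^2/\kappa+\ell(h)\}$. The numbers $G_h$ will be found by a probabilistic argument and then fixed, so the final estimators are not randomized.

## 3 BIAS AND VARIANCE AT A GIVEN SAMPLE SIZE

Define

$$\Pi_n(r,v)=\inf_\pi\ \sup_{\hat g_n}\ \pi\{g:B_n(g)\le r,\ V_n(g)\le v\},$$

where $\pi$ ranges over probability measures on $\mathcal G_s$ and $\hat g_n$ over all estimators.

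**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $s\ge1$ and $A\ge1$. There are positive constants $c_0,C_1,c,C$, which may depend on $s$ and $A$, with the following property. If $n$ is large,*

$$C_1n^{-s/(2s+1)}\le r\le n^{-s/(2s+3)}\qquad\text{and}\qquad n^{-A}\le v\le\frac{c_0}{nr^{1/s}},$$

*then, with $\Lambda=1/(nr^{2+2/s})$,*

$$c\big(\Lambda+\sqrt{\Lambda\log n}\big)\le-\log\Pi_n(r,v)\le C\big(\Lambda+\sqrt{\Lambda\log n}\big).$$

*The second inequality is obtained with estimators satisfying (6).*

**Proof.** The range of $r$ gives $r^{-1/s}\ge n^{1/(2s+3)}$ and $\Lambda\ge n^{-1/5}$.

*First inequality.* Take a nonzero smooth $\varphi$ with compact support in $(0,1)$, and put $e_l(t)=k^{-s}\varphi(kt-l+1)$. If $\varphi$ is small enough, then $g=\sum_{l\le k}\zeta_le_l$ lies in $\mathcal G_s$ for all $k$ and all $\zeta\in(-1,1)^k$. Let $\pi$ be the law of $g$ for uniform $\zeta$, where $k=\lfloor\eta r^{-1/s}\rfloor$ and $\eta$ is a small constant.

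The $e_l$ are orthogonal with norm $1/L$, where $L=k^{s+1/2}/\|\varphi\|$. The statistic $U=(L^2\langle\hat g_n,e_l\rangle)_l$ therefore estimates $\zeta$ with bias at most $LB_n$ and total variance at most $L^2V_n$.

An interval of length $1/k\ge n^{-1/2}$ contains at most $Cn/k$ design points. Hence the vector $((Y_i-X_i^T\beta)/\sigma_i)_i$ has law $N(\mu(\zeta),I_n)$, where $\mu$ is linear with norm at most $1/\tau$ and $\tau=cL/\sqrt n$. Note that $k\tau^2\asymp\Lambda$.

Let $\epsilon_0=1/400$. For small $\eta$ we have $\tau\le1/8$ and $Lr\le\epsilon_0\sqrt k$. For small $c_0$ we then have $L^2v\le\epsilon_0^2k\tau^2$. So $\{B_n\le r,\ V_n\le v\}$ is contained in the set $S(\epsilon_0\sqrt k)$ of the Appendix, with $d=k$.

If $\Lambda>\log n$, Lemma A.2 bounds its measure by $6e^{-c\Lambda}\le e^{-c\Lambda/2}$. If $\Lambda\le\log n$, apply Lemma A.1 with $\Gamma=\epsilon_0^2/\tau^2\asymp k/\Lambda$, for which $\log\Gamma\ge c\log n$. The resulting bound is $e^{-y}+e^{-k/18}$ with $y=c\sqrt{\Lambda\log n}$. This is at most $e^{-y/2}$, because

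$$e^{-y/2}-e^{-y}\ge ye^{-y}/2\ge n^{-C}\ge e^{-k/18}.$$

*Second inequality.* With a new constant $\eta\in(0,1)$, put $k=(\eta r)^{-1/s}$ and $\kappa=\eta^2r^2/k$. Let $\mathcal H$ be a minimal $\eta r$-net of $\mathcal G_s$, and let $\ell\equiv2\log|\mathcal H|$. Then $K(g)\le C'k$ on $\mathcal G_s$, with $C'$ independent of $\eta$. Set

$$H=(C'+2)k,\qquad x=D\big(\Lambda+\sqrt{\Lambda\log n}\big),\qquad D\ge1.$$

We have

$$\kappa H=(C'+2)\eta^2r^2,\qquad \frac H{n\kappa}=(C'+2)\eta^{-2-2/s}\Lambda,\qquad \min\Big(x,\frac{x^2}{\log n}\Big)\ge D\Lambda.$$

Thus condition (12) of Lemma A.5 holds if $\eta$ is small and then $D$ is large. Moreover $\Lambda\le k/C_1^2$, $\log n\le k$ and $n\kappa\ge\eta^3C_1^2$. For large $C_1$ it follows that $\kappa\ge1/n$ and $x\le k$, so that $H\ge K(g)+x+\log n$.

Apply Lemmas A.4 and A.5 with $N=n$ and $f=g$. For each $g$, a Gumbel array $G$ gives $B_n(g)\le r$ and $V_n(g)\le n^{-A}$ with probability at least $e^{-x}(1-3/n)\ge e^{-2x}$. By Fubini's theorem, for each $\pi$ some fixed $G$ does so on a set of $\pi$-measure at least $e^{-2x}$. ∎

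**Remark 2.** By (3), $\Pi_n(r,v)=1$ once $v\ge C/(nr^{1/s})$. Theorem 1 shows that improving on this variance by a large constant factor is as hard as reducing it to $n^{-A}$, up to constants in the exponent. In both cases $\Pi_n\to0$ if $r\ll(\log n/n)^{s/(2s+2)}$, and $\Pi_n\to1$ if $r\gg(\log n/n)^{s/(2s+2)}$.

## 4 ASYMPTOTIC VARIANCE AT A FIXED FUNCTION

From now on $s=1$.

**Assumption 3.** The sequence $r_n$ is positive. For large $n$ it is nonincreasing, and $n^{1/3}r_n$ is nondecreasing.

The statements below do not change when $r_n$ is multiplied by a constant, so we assume $r_n\ge C_0n^{-1/3}$. In this section $N$ is a large power of two, and its *block* is $\{N,\dots,2N-1\}$. On the block, $r_N/2\le r_n\le r_N$.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) If $\sum r_n^4\log n<\infty$, there is a probability measure $\pi$ on $\mathcal G_1$ such that, for every sequence of estimators and $\pi$-almost every $g$,*

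$$B_n(g)=O(r_n)\quad\text{implies}\quad(r_n\log n)\,nV_n(g)\to\infty,\ \text{ and hence }\ nV_n(g)\to\infty.$$

*(b) If $\sum r_n^4\log n=\infty$, there are estimators with $\sup_{\mathcal G_1}E\|\hat g_n-g\|^2=O(r_n^2)$ such that $\liminf n^AV_n(g)=0$ for every $g\in\mathcal G_1$ and every $A$.*

**Proof.** Put $\lambda_N=\log N$. We keep this symbol because Theorem 3 uses the same argument with $\lambda_N=1/\log N$. The series in the theorem converges exactly when $\sum_NNr_N^4\lambda_N$ does.

(a) Let $\alpha_N=r_N^2\sqrt{N\lambda_N}+1/\log N$. Then $\sum_N\alpha_N^2<\infty$, so we can choose $w_N\to\infty$ with

$$\sum_Nw_N^6\alpha_N^2<\infty.\tag{7}$$

Put $\rho_N=w_Nr_N$, and let $k_N$ be the least power of two not below $w_N^2\alpha_N/r_N$. Since $\alpha_N\to0$, eventually $r_N\le N^{-1/5}$ and $k_N\ge N^{1/5}/\log N$.

With $C_2$ from Lemma A.3, define

$$a_j=\max\{C_2k_N\rho_N:k_N=2^j\},$$

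where an empty maximum is 0. By (7), $\sum a_j^2\le1/16$ after finitely many $N$ are discarded. Let $\pi$ be the measure that Lemma A.3 provides for this sequence.

For large $N$ and $n$ in its block we have $k_N\rho_N\le1$. Hence $k_N\le N^{1/3}$ and $n\rho_N^2/k_N\ge N\rho_N^3\ge w_N^3$. So Lemma A.3 applies to

$$S_n=\{g:B_n(g)\le\rho_N,\ nV_n(g)\le c_2k_N\}.$$

If $r_N\ge N^{-3/10}$, then

$$\frac{k_N}{\rho_N\sqrt n}\ge w_N\sqrt{\lambda_N/2},\qquad\log\frac{n\rho_N^2}{k_N}\ge\frac{\log N}{10}.$$

If $r_N<N^{-3/10}$, then $k_N/(\rho_N\sqrt n)\ge w_NN^{1/10}/(2\log N)$ and the logarithm is at least 1. In both cases

$$\pi(S_n)\le\exp\big(-cw_N\sqrt{\lambda_N\log N}\big)+\exp(-N^{1/6}).\tag{8}$$

For $\lambda_N=\log N$ this is summable over $n$. By the Borel–Cantelli lemma, almost every $g$ lies in only finitely many $S_n$. If $B_n(g)=O(r_n)$, then eventually $B_n(g)\le\rho_N$, and therefore

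$$nV_n(g)>c_2k_N\ge\frac{c_2w_N^2}{r_N\log N}.$$

This proves (a).

(b) Replacing $r_n$ by $\min(r_n,n^{-1/4})$ preserves Assumption 3 and the divergence of the series, so assume $r_n\le n^{-1/4}$. On the block of $N$ we use (5) with

$$r=r_N,\qquad\kappa=r_N/\sqrt{N\lambda_N}\ge1/N.$$

The risk bound follows from (6).

*Choice of $\mathcal H$.* Let $\phi_1=1$ and $\phi_l(t)=\sqrt2\cos\{(l-1)\pi t\}$ for $l\ge2$. Let $\mathcal H$ consist of the functions $h=\sqrt\kappa\sum_{l\le k}z_l\phi_l$ with $1\le k\le N$ and integers $|z_l|\le N$. Using the shortest representation of $h$, set

$$\ell(h)=\sum_{l\le k}\{4+2\log(1+z_l^2)\}.$$

Since $e^{-2}\sum_{z\in\mathbb Z}(1+z^2)^{-1}<1/2$, we have $\sum e^{-\ell(h)/2}\le1$.

Let $g=\sum\theta_l\phi_l\in\mathcal G_1$. Then $\sum l^2\theta_l^2\le2$. Obtain $z_l$ by rounding $\theta_l/\sqrt\kappa$ towards zero. For $l\le k$ we have $\log(1+y)\le4\log(k/l)+(l/k)^4y$, and $\sum_{l\le k}\log(k/l)\le k$. It follows that, for every $k\le N$,

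$$K(g)\le13k+2D_k^2/\kappa,\qquad\text{where }D_k^2=\sum_l\min(1,l/k)^4\theta_l^2.\tag{9}$$

Along any geometrically increasing sequence of $k$ we have $\sum_kk^2\min(1,l/k)^4\le Cl^2$, and hence

$$\sum_kk^2D_k^2<\infty.\tag{10}$$

*Choice of $G$.* Draw an independent Gumbel array for each $n$ in the block. Let $\mathcal F$ be an $N^{-1/2}$-net of $\mathcal G_1$ with at most $e^{C\sqrt N}$ elements. Fix $f\in\mathcal F$ and $x\in\{\frac16\log N,1,\frac12,\dots,\frac1N\}$. By Lemma A.4 and Hoeffding's inequality,

$$\frac1N\#\{n\text{ in the block}:\text{the array of }n\text{ is }(f,x)\text{-good}\}\ge e^{-x}-2N^{-1/5},\tag{11}$$

except with probability $\exp(-2N^{3/5})$. A union bound gives, for large $N$, arrays satisfying (11) for all these $f$ and $x$ at once. Fix them.

*The variance.* Fix $g$, $A\ge1$ and a small $\eta>0$. Take $k_N=\lceil\eta r^2/\kappa\rceil=\lceil\eta r_N\sqrt{N\lambda_N}\rceil$, which eventually increases geometrically by Assumption 3. Then $2D_{k_N}^2\le\eta r_N^2$ for infinitely many $N$, since otherwise (10) would give $\sum Nr_N^4\lambda_N<\infty$.

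For such large $N$, (9) gives $K(g)\le27\eta r^2/\kappa$. Since $r^2/\kappa\ge N^{1/6}$, the number $H=28\eta r^2/\kappa$ is at least $K(g)+x+\log N$ for every $x\le\log N$. It satisfies

$$\kappa H=28\eta r^2,\qquad H/(n\kappa)\le28\eta\lambda_N.$$

For $x=\frac16\log N$, condition (12) therefore holds if $\eta$ is small. Choose $f\in\mathcal F$ within $N^{-1/2}$ of $g$. The right side of (11) is positive, so some $n$ in the block has a good array. Lemma A.5 gives $V_n(g)\le n^{-A}$ for that $n$. As $A$ is arbitrary, (b) follows. ∎

The sample sizes found in (b) may be rare. The next result shows when they can be almost all sample sizes.

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) If $\liminf nr_n^4/\log n=0$, there is a probability measure $\pi$ on $\mathcal G_1$ with the following property. For every sequence of estimators and $\pi$-almost every $g$, $B_n(g)=O(r_n)$ implies that $nV_n(g)\to\infty$ along a set of upper density at least $1/2$.*

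*(b) If $\liminf nr_n^4/\log n>0$, there are estimators with $\sup_{\mathcal G_1}E\|\hat g_n-g\|^2=O(r_n^2)$ such that $\{n:V_n(g)>n^{-A}\}$ has density zero for every $g\in\mathcal G_1$ and every $A$.*

**Proof.** We follow the preceding proof with $\lambda_N=1/\log N$.

(a) Now $\liminf\alpha_N=0$. Keep only a subsequence $N_1<N_2<\cdots$ with $\alpha_{N_l}\le2^{-l}$, and put $w_{N_l}=l$. Then (7) holds along this subsequence, and so does (8). The expected proportion of $n$ in the block of $N_l$ with $g\in S_n$ is at most $e^{-cl}+\exp(-N_l^{1/6})$. This is summable in $l$, so the proportion tends to zero almost surely. The remaining $n$ in these blocks form a set of upper density at least $1/2$. Along it, $B_n(g)=O(r_n)$ implies that eventually $nV_n(g)>c_2k_N\to\infty$.

(b) We may take $r_n=(\log n/n)^{1/4}$. Use the same construction, with $\kappa=r_N/\sqrt{N\lambda_N}=r_N^3$ and $k_N=\lceil\eta/r_N\rceil$. Dominated convergence gives $kD_k\to0$ as $k\to\infty$. Hence $2D_{k_N}^2\le\eta r_N^2$ for *all* large $N$, and the same $H$ can be used, with $H/(n\kappa)\le28\eta/\log N$.

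Fix an integer $j\ge1$ and take $x=1/j$. Condition (12) holds when $\eta$ is small in terms of $j$ and $A$. By (11) and Lemma A.5, the proportion of $n$ in each large block with $V_n(g)>n^{-A}$ is at most $1/j+2N^{-1/5}$. The estimators do not depend on $j$, $\eta$ or $A$, so letting $j\to\infty$ completes the proof. ∎

## 5 EXAMPLES

**Example 1.** Let $r_n=n^{-1/4}(\log n)^\gamma$, and consider estimators with bias $O(r_n)$ at each $g\in\mathcal G_1$.

| Range | Conclusion |
|---|---|
| $\gamma<-1/2$ | Every estimator has $nV_n(g)\to\infty$ at some fixed $g$. |
| $-1/2\le\gamma<1/4$ | One can have $V_n(g)\le n^{-A}$ infinitely often for every $g$ and $A$, but not on sets of density one. |
| $\gamma\ge1/4$ | One can have $V_n(g)\le n^{-A}$ on a set of density one, for every $g$ and $A$. |

**Example 2.** Take the rate $r_n=n^{-1/3}\log n$ of Liang, Härdle and Werwatz. By (3), a linear smoother has bias $O(r_n)$ and $V_n=O(n^{-2/3}/\log n)$. By Theorem 2(a), every estimator with bias $O(r_n)$ on $\mathcal G_1$ has $n^{2/3}(\log n)^2V_n(g)\to\infty$ at some fixed Lipschitz $g$. At that function no estimator gains as much as a further factor $\log n$, even along a subsequence.

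At a single point $t$ the corresponding statement is false, which is why we integrate the variance. For $n$ in the block of $N$, divide $[0,1]$ into $\lceil1/r_N\rceil$ equal intervals. On each interval, average $g_n^*$ and round the result to the nearest point of $r_N(\mathbb Z+n/N)$. By (2), the error has fourth moment $O(r_n^4)$, uniformly in $t$ and $g\in\mathcal G_1$.

Fix $t$, $g$ and $\delta>0$. For all but a proportion $2\delta+1/N$ of the block, the average of $g$ over the interval containing $t$ is at least $\delta r_N$ away from every rounding boundary. By (2), the estimate then differs from a constant with probability at most $4\exp(-c\delta^2\log^3N)$. The Cauchy–Schwarz inequality shows that $\{n:\operatorname{Var}\hat g_n(t)>n^{-A}\}$ has density zero for every $t$, $g$ and $A$.

## 6 APPENDIX

In the first two lemmas $Q=(-1,1)^d$, and vol denotes the uniform probability measure on $Q$. We observe a vector with law $N(\mu(\zeta),I_n)$, where $\zeta\in Q$ and

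$$|\mu(\zeta)-\mu(\zeta')|\le|\zeta-\zeta'|/\tau.$$

A statistic $U\in\mathbb R^d$ estimates $\psi(\zeta)=(\psi_i(\zeta_i))_{i\le d}$, where all difference quotients of each $\psi_i$ lie in $[1,8]$. Put $m(\zeta)=E_\zeta U$, $b=m-\psi$ and $V(\zeta)=E_\zeta|U-m(\zeta)|^2$. With $\epsilon_0=1/400$, let

$$S(R)=\{\zeta\in Q:|b(\zeta)|\le R,\ V(\zeta)\le\epsilon_0^2d\tau^2\}.$$

**Lemma A.1.** *Suppose that $R\le\epsilon_0\sqrt d$ and that $\Gamma=R^2/(d\tau^2)$ exceeds a sufficiently large absolute constant. Then*

$$\operatorname{vol}S(R)\le\exp\Big(-\frac1{12}\sqrt{\frac{d\log\Gamma}{\Gamma}}\Big)+e^{-d/18}.$$

**Proof.** We move each point of $S=S(R)$ against its bias, and show that this motion is injective and expands volume.

Assume $S$ is nonempty. By the Cauchy–Schwarz inequality, $U$ is integrable under every law $N(\mu,I_n)$, so its mean is a smooth function of $\mu$. Thus $m$ is Lipschitz on $Q$. The derivative of the mean with respect to $\mu$ is the covariance between $U$ and the observation. Bessel's inequality therefore bounds the Frobenius norm of $Dm$:

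$$\|Dm\|_F\le\sqrt V/\tau\le\epsilon_0\sqrt d\qquad\text{almost everywhere on }S.$$

Put $t=(\log\Gamma/8)^{1/2}$ and $\lambda=t\tau/R$. For large $\Gamma$,

$$\lambda\sqrt d\,e^{2t^2}=t\,\Gamma^{-1/4}\le10^{-4}.$$

Let $W(\zeta)=\operatorname{diag}(1-\zeta_i^2)$ and define $\Phi(\zeta)=\zeta-\lambda W(\zeta)b(\zeta)$. On $S$ the $i$th coordinate moves by at most $2\lambda R(1-|\zeta_i|)<1-|\zeta_i|$. Hence $\Phi(S)\subset Q$.

*Injectivity.* Suppose $\Phi(\zeta)=\Phi(\zeta')$ with $\zeta,\zeta'\in S$. Then $\delta=|\zeta-\zeta'|\le2\lambda R=2t\tau$. The $\chi^2$ divergence between the two laws is at most $e^{\delta^2/\tau^2}-1$, so the Chapman–Robbins inequality gives

$$|m(\zeta)-m(\zeta')|\le\{V(\zeta)(e^{\delta^2/\tau^2}-1)\}^{1/2}\le\epsilon_0\sqrt d\,e^{2t^2}\delta.$$

Consequently

$$\delta=\lambda|W(\zeta)b(\zeta)-W(\zeta')b(\zeta')|\le\lambda\big(8+\epsilon_0\sqrt d\,e^{2t^2}+2R\big)\delta\le\delta/2,$$

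and $\delta=0$.

*Expansion.* Let $S'=S\cap\{\operatorname{tr}W\ge d/2\}$. The mean of $1-\zeta_i^2$ is $2/3$, so Hoeffding's inequality gives $\operatorname{vol}(S\setminus S')\le e^{-d/18}$. Almost everywhere $D\Phi=I+J$, where

$$J=\lambda\{W\operatorname{diag}(\psi_i')-W\,Dm+2\operatorname{diag}(\zeta_ib_i)\}.$$

On $S'$ we have $\operatorname{tr}J\ge\lambda d(1/2-3\epsilon_0)\ge\lambda d/3$ and $\|J\|_F\le9\lambda\sqrt d\le1/2$. Since $|\operatorname{tr}J^l|\le\|J\|_F^l$ for $l\ge2$, the logarithmic series gives

$$\log\det(I+J)\ge\operatorname{tr}J-\|J\|_F^2\ge\lambda d/4.$$

A Lipschitz map that is injective on a Borel set sends it to a set whose volume is the integral of the absolute Jacobian (Evans and Gariepy, 1992, Section 3.3). Hence $1\ge e^{\lambda d/4}\operatorname{vol}S'$. Finally, $\lambda d/4\ge\frac1{12}(d\log\Gamma/\Gamma)^{1/2}$. ∎

**Lemma A.2.** *If $\mu$ is linear, $\psi(\zeta)=\zeta$ and $\tau\le1/8$, then $\operatorname{vol}S(\epsilon_0\sqrt d)\le6\exp(-cd\tau^2)$ for an absolute constant $c>0$.*

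**Proof.** Write $S=S(\epsilon_0\sqrt d)$ and $\mu(\zeta)=M\zeta$. Let $\zeta$ be uniform on $Q$, let $\xi\in\mathbb R^d$ and $\xi'\in\mathbb R^n$ be standard normal, and let all three be independent. Put $Z=\zeta+\tau\xi$. The observation can be represented as $MZ+(I-\tau^2MM^T)^{1/2}\xi'$, so $U$ is a function of $(Z,\xi')$. Define

$$\eta_i=\operatorname{sign}(\xi_i)\,(1-|Z_i|-\tau|\xi_i|)_+\in[-1,1].$$

These variables have three properties.

(i) Given $(Z,\xi')$, they are independent with mean zero. Indeed, the conditional density of $\xi_i$ is proportional to $e^{-y^2/2}1\{|Z_i-\tau y|<1\}$, which is even on the symmetric set $\{y:|Z_i|+\tau|y|<1\}$.

(ii) Given $\zeta$, they are independent with means at most $2\tau$ in absolute value. Indeed, $|\eta_i-\operatorname{sign}(\xi_i)(1-|\zeta_i|)|\le2\tau|\xi_i|$.

(iii) Always $\eta_i\xi_i\ge0$. Also $\eta_i\xi_i\ge1/8$ on the event $\{|\zeta_i|\le1/2\le|\xi_i|\le1\}$, which has probability greater than $1/7$.

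Each of the following four events has probability at most $\exp(-cd\tau^2)$:

$$\{|\xi|>2\sqrt d\},\qquad\{\langle\eta,\xi\rangle<d/64\},$$

$$\{|Z-U|\le\sqrt d,\ \langle\eta,Z-U\rangle>\epsilon_0\tau d\},\qquad\{\zeta\in S,\ \langle\eta,b(\zeta)\rangle>3\epsilon_0\tau d\}.$$

The first bound is a chi-square tail bound. The other three follow from Hoeffding's inequality with (iii), (i) and (ii), respectively.

By Markov's inequality, the event $\mathcal E=\{\zeta\in S,\ |U-m(\zeta)|\le2\epsilon_0\tau\sqrt d\}$ has probability at least $\frac34\operatorname{vol}S$. Suppose that $\mathcal E$ occurs and none of the four events does. The identity

$$\tau\xi=(Z-U)+(U-m(\zeta))+b(\zeta)$$

first gives $|Z-U|\le\sqrt d$. Its inner product with $\eta$ then gives $\tau d/64\le6\epsilon_0\tau d$, which is false. Hence $\frac34\operatorname{vol}S\le4\exp(-cd\tau^2)$. ∎

**Lemma A.3.** *Under Assumptions 1 and 2 there are constants $c_2,C_2>0$ with the following property. For every sequence $a_j\ge0$ with $\sum_{j\ge1}a_j^2\le1/16$, there is a probability measure $\pi$ on $\mathcal G_1$ such that every estimator satisfies*

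$$\pi\{B_n\le r,\ nV_n\le c_2k\}\le\exp\Big(-\frac{c_2k}{r\sqrt n}\sqrt{\log\frac{nr^2}k}\Big)+e^{-k/36}$$

*whenever $k=2^j\le\sqrt n$, $C_2kr\le a_j$ and $nr^2\ge C_2k$.*

**Proof.** Let $\mathcal I_j$ be the set of dyadic intervals of length $2^{-j}$. Let $\chi_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Take independent $\zeta_I$, uniform on $(-1,1)$, and put $q(y)=\min\{1,2(1-|y|)\}$. Define

$$M_1=0,\qquad M_{j+1}=M_j+a_j\,q(M_j)\sum_{I\in\mathcal I_j}\zeta_I\chi_I.$$

Since $a_j\le1/4$, induction gives $|M_j|\le1$. For every value of the $\zeta_I$, the sequence $M_j$ is a dyadic martingale on $[0,1]$ with $\|M_j\|^2\le1/16$. Let $M$ be its limit, and let $\pi$ be the law of $g(t)=\int_0^tM$, which lies in $\mathcal G_1$.

Fix $j$ and put $d=k/2$. By Chebyshev's inequality, at least $d$ intervals of $\mathcal I_j$ have $|M_j|\le1/2$, and hence $q(M_j)=1$. Call the leftmost $d$ of them *free*. They are determined by the levels below $j$. Condition on all variables except the $\zeta_I$ of the free intervals. These form a vector $\zeta$ that is uniform on $Q$.

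Increase one free $\zeta_I$ by $\Delta$. Then $M_{j+1}$ changes by $a_j\Delta\chi_I$. At each point, every later step applies a map $y\mapsto y+a_lzq(y)$ with $|z|\le1$, whose difference quotients lie in $[1/2,3/2]$. So the change in each later $M_l$ vanishes outside $I$, is nonnegative on the left half of $I$, and is nonpositive on the right half. On $I$, the change in $M_{j+2}$ has absolute value at least $a_j\Delta/2$.

By the martingale property, the change in $g$ vanishes outside $I$. On $I$ it rises monotonically to $a_j\Delta/(2k)$ at the midpoint and then falls monotonically to zero. At the two quarter points it is at least $a_j\Delta/(8k)$. Its integral therefore lies between $a_j\Delta/(16k^2)$ and $a_j\Delta/(2k^2)$.

Put $L=16k^{3/2}/a_j$ and, for free $I$,

$$\psi_I=L\sqrt k\int_Ig,\qquad U_I=L\sqrt k\int_I\hat g_n.$$

Then $\psi_I$ depends on $\zeta$ only through $\zeta_I$, with difference quotients in $[1,8]$. The functions $\sqrt k\,1_I$ are orthonormal, so $|b|\le LB_n$ and $V\le L^2V_n$.

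Each $I$ contains at most $Cn/k$ design points. The means $\mu_i=g(T_i)/\sigma_i$ of the standardized observations thus satisfy

$$|\mu(\zeta)-\mu(\zeta')|^2\le Cna_j^2k^{-3}|\zeta-\zeta'|^2.$$

We may therefore take $\tau=cL/\sqrt n$ with a fixed $c\le1$.

Apply Lemma A.1 with $R=Lr$, so that $\Gamma=2nr^2/(c^2k)$. Its two conditions hold if $C_2$ is large. If $c_2$ is small, the event in the statement implies $\zeta\in S(R)$. This gives the stated bound conditionally, and hence unconditionally. ∎

The last two lemmas concern the estimator (5). Fix $f\in L^2$, $x>0$ and $N\ge e^3$. Let $h^*$ minimize

$$F(h)=\|f-h\|^2/\kappa+\ell(h)-G_h.$$

Put $x_h=F(h)-F(h^*)$ and $u=x+\log N$. Call $G$ *$(f,x)$-good* if

$$\min_{h\ne h^*}x_h\ge x,\qquad\sum_{h\ne h^*}e^{-2x_h}\le e^u,\qquad|G_h|\le\ell(h)/2+u\ \text{ for all }h.$$

A *Gumbel array* is a random $G$ for which the $e^{-G_h}$ are independent standard exponential variables.

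**Lemma A.4.** *A Gumbel array is $(f,x)$-good with probability at least $e^{-x}(1-3/N)$.*

**Proof.** The $e^{F(h)}$ are independent exponential variables, with rates $\nu_h$, say. Their minimum $Z$ is exponential with rate $\nu=\sum\nu_h$. Given $Z$ and $h^*$, the differences $e^{F(h)}-Z$ for $h\ne h^*$ are independent and exponential with rates $\nu_h$. The first condition therefore has probability at least $E\exp\{-\nu Z(e^x-1)\}=e^{-x}$.

For $h\ne h^*$,

$$E(e^{-2x_h}\mid Z,h^*)\le\nu_h\int_0^\infty\frac{Z^2}{(Z+y)^2}\,dy=\nu_hZ.$$

So the sum in the second condition has mean at most 1, and that condition fails with probability at most $e^{-u}$. Since $P(|G_h|>y)\le2e^{-y}$, the third fails with probability at most $2e^{-u}$. ∎

**Lemma A.5.** *Under Assumptions 1 and 2, for each $A\ge1$ there is a constant $C_A$ such that the following holds for large $N$. Let $N\le n<2N$, $\kappa\ge1/N$, $g\in\mathcal G_s$ and $\|f-g\|\le N^{-1/2}$. Suppose that $G$ is $(f,x)$-good and that some $H\ge K(g)+x+\log N$ satisfies*

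$$C_A\kappa H\le r^2,\qquad C_A\frac H{n\kappa}\le\min\Big(x,\frac{x^2}{\log n}\Big).\tag{12}$$

*Then the estimator (5) has $B_n(g)\le r$ and $V_n(g)\le n^{-A}$.*

**Proof.** We have $K(f)\le2K(g)+2$. The bounds on $|G_h|$ give $F(h^*)\le\frac32K(f)+u$ and $F(h)\ge\|f-h\|^2/\kappa-u$. Hence

$$\|f-h\|^2\le\kappa(3H+x_h)\qquad\text{for all }h.$$

In particular $\|h^*-g\|\le3\sqrt{\kappa H}\le r/2$ if $C_A\ge36$. For $h\ne h^*$, the inequalities $x\le x_h$ and $x\le H$ give

$$\|h-h^*\|^2\le4\kappa(3H+x_h)\le16\kappa Hx_h/x.$$

If $\hat h=h\ne h^*$, then $\langle g_n^*-f,h-h^*\rangle\ge\kappa x_h/2$. By (2) this has probability at most $2e^{-yx_h}$, where $y=c_1n\kappa x/(64H)$. For large $C_A$, condition (12) gives $y\ge6$ and $yx/2\ge(2A+3)\log n$. Therefore

$$P(\hat h\ne h^*)\le2e^{-(y-2)x}\sum_{h\ne h^*}e^{-2x_h}\le2Ne^{-(y-3)x}\le2n^{-2A-2}.$$

If $\hat h=h^*$ and $\|\bar g_n-g\|\le r/2$, then $\hat g_n=h^*$. So (4) gives $P(\hat g_n\ne h^*)\le3n^{-2A-2}$. By (6) and the Cauchy–Schwarz inequality,

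$$E\|\hat g_n-h^*\|^2\le Cr^2n^{-A-1}\le r^2n^{-A}.$$

Since $h^*$ is nonrandom and $r\le1$, we obtain $V_n(g)\le n^{-A}$ and $B_n(g)\le r/2+rn^{-A/2}\le r$. ∎
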